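# Radial Basis Function Networks in High Dimensions: A Sample Complexity Gap for Bounded Kernels and Minimax Rates for Monotone Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study function learning in $R^d$ by radial basis function networks with $l_1$-bounded output weights and unrestricted centers and nonnegative definite matrices. The response is bounded and the input distribution is arbitrary. For absolute loss, every bounded kernel falls on one side of a gap: either $O(d)$ samples suffice for each fixed accuracy, or more than $d^2$ are needed for some fixed accuracy. The first case occurs exactly when the kernel, on a logarithmic scale, is uniformly continuous and its translates have finite fat-shattering dimensions. For $n\le d^2$ samples we find the minimax risk within a factor polylogarithmic in $n/d$. For monotone kernels we find it within absolute constants for all $n$, $d$, and network sizes. For monotone kernels, squared loss, and $n\ge d$ polynomial in $d$, complexity regularization over the number of nodes and the rank of the matrices is optimal within a factor $\log n$. It is optimal within a constant factor when the number of nodes is unrestricted. The main tool is a covering theorem for the coordinatewise logarithm of a linear subspace.**

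***Index Terms*— Complexity regularization, covering numbers, minimax lower bounds, radial basis functions, sample complexity.**

## I. Introduction

Risk bounds for neural networks usually balance an approximation error against an estimation error that grows with the number of parameters. Barron [2] carried out this program for sigmoidal networks, and Niyogi and Girosi [3] did so for Gaussian radial basis function (RBF) networks. Krzyżak and Linder [1] showed that the kernel of an RBF network need only have bounded variation, and that each node may carry an arbitrary center and an arbitrary nonnegative definite matrix. With the dimension made explicit, their rates are $d\sqrt{\log n/n}$ for squared loss and $(d^2\log n/n)^{1/4}$ for absolute loss. They left the question of lower bounds open.

Rademacher averages [4] improve both rates to $d/\sqrt n$. These bounds say nothing until $n$ exceeds $d^2$, which is the order of the number of parameters in one node and of the VC dimension of ellipsoids [5]. The same quadratic count appears in bounds for learning the covariance matrix of a Gaussian kernel [6]. Bounds linear in $d$ are known in metric learning when the inputs and the matrix are bounded [7], but the model of [1] imposes neither restriction.

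In this paper we determine which kernels allow learning with fewer than $d^2$ samples. Bounded variation is neither necessary nor sufficient. For an arbitrary bounded kernel, absolute loss, and $n\le d^2$, we express the minimax risk, up to a factor polylogarithmic in $n/d$, through two one-dimensional quantities. It follows that the sample size is either linear in $d$ at every accuracy or at least quadratic at some accuracy. For monotone kernels we obtain matching upper and lower bounds for all $n$ and $d$, and we also treat squared loss for $n$ polynomial in $d$. In these ranges this answers the question of [1].

One ingredient is the Johnson–Lindenstrauss projection [8]. Andoni *et al.* [9] used it to show that about $d/\delta^2$ numbers describe a nonnegative quadratic form within a factor $1+\delta$ at a typical point, and they proved a corresponding lower bound. Alon *et al.* [10] obtained a sample bound of this form for well-separated distance comparisons. Such arguments handle a single threshold. A general kernel, however, can vary on infinitely many scales, and an unrestricted matrix can reach all of them. We handle this with a new covering theorem, which reduces the unbounded part of the problem to $O(d)$ independent translations. It is an approximate real analogue of Speyer's bound [11] on the number of faces of a realizable tropical linear space. The proof is different and uses the log-determinant function familiar from the work of Barthe [12].

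Section II sets up the problem. The results are stated in Section III and proved in Section IV, and Section V gives examples. Appendix A collects known tools, and Appendix B proves the covering theorem.

## II. Problem Formulation

We observe $n$ independent copies of a pair $(X,Y)\in R^d\times[-1,1]$. A *kernel* is a Borel function $K$ on $[0,\infty)$, normalized so that $\inf K=0$ and $\sup K=1$. Every nonconstant bounded Borel function takes this form after an affine change of its values. Let $\mathcal F_{k,r}$ be the class of networks

$$f(x)=w_0+\sum_{j=1}^k w_jK\big([x-c_j]^tA_j[x-c_j]\big),\qquad \sum_{j=0}^k|w_j|\le1,$$

where $c_j\in R^d$ and $A_j$ is nonnegative definite of rank at most $r$. The classes of [1] are $\mathcal F_k=\mathcal F_{k,d}$ and $\mathcal F_\infty=\bigcup_k\mathcal F_k$.

For the absolute loss $J(f)=\mathbf E|f(X)-Y|$, define

$$M_1(n,d,k)=\inf_{f_n}\ \sup\Big(\mathbf EJ(f_n)-\inf_{f\in\mathcal F_k}J(f)\Big).$$

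The infimum is over all estimates and the supremum is over all distributions. For squared loss, let $\mu$ be the law of $X$, let $f^*(x)=\mathbf E(Y\mid X=x)$, and define

$$M_2(n,d,k)=\inf_{f_n}\ \sup\ \mathbf E\|f_n-f^*\|^2_{L^2(\mu)}.$$

Here the supremum is over distributions for which $f^*$ lies in the $L^2(\mu)$ closure of $\mathcal F_k$. We adopt the usual measurability conventions and use approximate minimizers when exact ones do not exist.

The letters $c,C$ denote positive constants that may change from line to line. They, and the constants implicit in $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

Put $\kappa(s)=K(e^s)$ for $s\in R$. Our first quantity measures the local variation of $\kappa$:

$$\omega(\delta)=\sup_{|s-s'|\le\delta}|\kappa(s)-\kappa(s')|,\qquad h_r=\omega(r^{-1/2})+r^{-1/2}.$$

Subdividing an interval gives $\omega(\lambda\delta)\le(1+\lambda)\omega(\delta)$. Hence

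$$h_{r'}\le h_r\le2h_{r'}\sqrt{r'/r}\qquad(r\le r').\tag{1}$$

The second quantity measures its global variation. A class of functions *$\gamma$-shatters* $s_1,\dots,s_N$ if there are levels $a_j$ such that, for every $\sigma\in\{\pm1\}^N$, some $g$ in the class has $\sigma_j(g(s_j)-a_j)\ge\gamma$ for all $j$. Let $D(\gamma)\le\infty$ be the supremum of such $N$ for the translates $\{\kappa(\cdot+u):u\in R\}$, that is, their fat-shattering dimension. Put

$$\rho_m=\sup_{\gamma>0}\ \gamma\min\big\{1,\sqrt{D(\gamma)/m}\big\}.$$

## III. Minimax Bounds

*Theorem 1:* Let $K$ be any kernel, let $n\le d^2$, and put $m=\lceil n/d\rceil$. Then

$$\rho_m+h_m\ \lesssim\ M_1(n,d,\infty)\ \lesssim\ (\rho_m+h_m)\log^{3/2}(2m).$$

Both bounds depend on $n$ and $d$ only through their ratio. The absence of a factor $\log d$ makes the following gap possible. Let $n(\epsilon,d)\le\infty$ be the least $n$ with $M_1(n,d,\infty)\le\epsilon$.

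*Corollary 1:* If $\kappa$ is uniformly continuous and $D(\gamma)<\infty$ for every $\gamma>0$, then $n(\epsilon,d)\le C(K,\epsilon)\,d$ for all $\epsilon>0$ and all $d$. For every other kernel there is an $\epsilon>0$ such that $n(\epsilon,d)>d^2$ for all $d$.

For monotone kernels, both the logarithm and the restriction on $n$ can be removed.

*Theorem 2:* Let $K$ be monotone. For all $n,d\ge1$ and $1\le k\le\infty$,

$$M_1(n,d,k)\asymp h_r\min\Big\{1,\frac d{\sqrt n}\Big\},\qquad r=\min\{d,\lceil n/d\rceil\}.$$

In both theorems, empirical risk minimization attains the upper bound. The lower bound holds even if the best measurable predictor is known to belong to the class.

### A. Squared Error Loss

Fix $a\ge1$ and define the penalty

$$\Delta_{k,r}=C_a\min\Big\{h_r\sqrt{\frac{dr}n},\ \frac{kdr\log n}n\Big\},$$

where $C_a$ is sufficiently large and depends only on $a$. Let $f_n$ minimize

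$$\frac1n\sum_{i=1}^n(f(X_i)-Y_i)^2+\Delta_{k,r}\tag{2}$$

over $k\le n$, $r\le d$, and $f\in\mathcal F_{k,r}$. Put

$$\psi(k)=\max_{1\le r\le d}\min\Big\{h_r^2,\ h_r\sqrt{\frac{dr}n},\ \frac{kdr}n\Big\}.$$

*Theorem 3:* Let $K$ be monotone and not constant on $(0,\infty)$, and let $2\le d\le n\le d^a$. For every $1\le k\le\infty$,

$$c(K,a)\,\psi(k)\le M_2(n,d,k)\le C(a)\,\psi(k\log n).$$

The estimate (2) attains the upper bound for all $k$ simultaneously. In particular, it is minimax optimal within a constant factor for $k=\infty$.

Some restriction on $n$ is necessary here. For fixed $d$, the approximation bound of Makovoz [13] leads to a rate slightly faster than $n^{-1/2}$.

### B. A Covering Theorem

A *template* on $\{1,\dots,n\}$ consists of a set $Z$, a partition of the remaining indices into blocks, and a real offset $o_i$ for each $i\notin Z$. Write $b(i)$ for the block containing $i$. A vector $y\in R^n$ *fits* the template with error $\epsilon$ if $Z$ is its zero set and there are real numbers $\beta_b$, one per block, with

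$$\big|\log|y_i|-o_i-\beta_{b(i)}\big|\le\epsilon\qquad\text{for all }i\notin Z.$$

*Theorem 4:* Let $V\subset R^n$ be a linear subspace of dimension at most $d$, where $1\le d\le n$. There is a family of at most $(en/d)^{Cd}$ templates, each with at most $Cd$ blocks, such that every $y\in V$ fits one of them with error $Cd/n$.

No bound on $y$ or on the conditioning of $V$ is assumed.

## IV. Proofs

### A. Upper Bounds

Fix $x_1,\dots,x_n\in R^d$ and identify functions with their vectors of values. Let $\|v\|_n^2=n^{-1}\sum_i|v_i|^2$, and let $\mathcal N(\epsilon,\mathcal S)$ be the covering number of $\mathcal S$ in this norm. With independent standard normal $g_i$, define the Gaussian width

$$\mathcal W(\mathcal S)=\mathbf E\sup_{v\in\mathcal S}\frac1n\sum_ig_iv_i.$$

Complex coordinates are treated as pairs of real ones.

Let $\mathcal Q_r$ be the class of functions $Q(x)=|T(x,1)|^2$, where $T$ is an $r\times(d+1)$ matrix, and put $\mathcal Q=\bigcup_r\mathcal Q_r$. The nodes of $\mathcal F_{k,r}$ belong to $K\circ\mathcal Q_r$. By Lemma 5(d) in Appendix A, empirical risk minimization gives

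$$M_1(n,d,k)\lesssim\sup_{x_1,\dots,x_n}\mathcal W(K\circ\mathcal Q_d)+n^{-1/2}.\tag{3}$$

If $\phi_1,\dots,\phi_n$ are monotone and bounded in absolute value by $B$, then for $0<\epsilon\le1$,

$$\log\mathcal N\big(\epsilon B,\{(\phi_i(Q(x_i)))_i:Q\in\mathcal Q_r\}\big)\lesssim dr\log(2/\epsilon).\tag{4}$$

Indeed, the comparison of $\phi_i(Q(x_i))$ with a fixed level is decided by the sign of a quadratic polynomial in $T$. By Lemma 5(a), only $O(dr)$ coordinates can be shattered, and Lemma 5(b) applies.

We also use the following random projection. Given $Q(x)=|T(x,1)|^2$, take independent standard normal vectors $\xi_j$ and put

$$y^{(j)}(x)=\langle\xi_j,T(x,1)\rangle,\qquad Q'=\frac1r\sum_{j=1}^r(y^{(j)})^2\in\mathcal Q_r.$$

For each $x$, the variable $Q'(x)$ has the law of $Q(x)\chi_r^2/r$. Since $\mathbf E\log^2(\chi_r^2/r)\lesssim1/r$,

$$\mathbf E\big[K(Q'(x))-K(Q(x))\big]^2\le\omega(r^{-1/2})^2\,\mathbf E\big(1+\sqrt r\,|\log(\chi^2_r/r)|\big)^2\lesssim h_r^2.\tag{5}$$

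*Lemma 1:* Let $K$ be any kernel and let $m=\lceil n/d\rceil\ge2$. For $1\le r\le m$ and $0<\epsilon\le1$,

$$\log\mathcal N(Ch_r+\epsilon,K\circ\mathcal Q)\lesssim dr\log(2m)+dD(c\epsilon)\log(2/\epsilon).$$

*Proof:* Fix $Q$, project it as above, and write $y_i=y^{(1)}(x_i)$. Almost surely $y_i$, $Q'(x_i)$, and $Q(x_i)$ vanish for the same indices. For the other indices put $e_i=\log(Q'(x_i)/y_i^2)$, so that $\mathbf E|e_i|\le C$. By (5) and Markov's inequality, there is a realization in which $\|K\circ Q-K\circ Q'\|_n\lesssim h_r$ and at most $Cn/m$ indices have $|e_i|>m$.

Clip $e_i$ to $[-m,m]$ and round it down to a multiple $\hat e_i$ of $1/m$. The vector $\hat e$ is determined by the signs of the $n(2m^2+1)$ expressions $Q'(x_i)-e^\theta y_i^2$, where $\theta$ runs over the grid. These are quadratic in the $r(d+1)$ coefficients of the $y^{(j)}$. So $\hat e$ takes at most $(2m)^{Cdr}$ values.

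The vectors $(y_i)$ lie in a fixed subspace of dimension at most $d+1$. By Theorem 4, each fits one of $(2m)^{Cd}$ templates with error $C/m$. For $i\notin Z$ with $|e_i|\le m$ we therefore have

$$\big|\log Q'(x_i)-\hat e_i-2o_i-2\beta_{b(i)}\big|\le C/m.$$

Thus $K\circ Q'$ is within distance $\omega(C/m)+C/\sqrt m\lesssim h_r$ of the vector that equals $K(0)$ on $Z$ and $\kappa(\hat e_i+2o_i+2\beta_{b(i)})$ elsewhere.

Fix $\hat e$ and the template, and let $\beta$ vary. The resulting class can $\gamma$-shatter at most $D(\gamma)$ indices in each block, hence at most $CdD(\gamma)$ in all. Lemma 5(b) completes the proof. □

*Proof of Theorem 1, upper bound:* Put $\tau=\rho_m+h_m$ and $\alpha=C'\tau$, with $C'$ a large constant. We may assume $\alpha<1$, so $m\ge2$.

For $\alpha\le\epsilon\le1$, let $r\le m$ be the least integer for which the term $Ch_r$ of Lemma 1 is at most $\epsilon/2$. Then $r\lesssim m\tau^2/\epsilon^2$. For $r>1$ this follows from $\epsilon\lesssim h_{r-1}$ and (1), and for $r=1$ it follows from $m\tau^2\ge1$.

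Since $c\epsilon/2>\rho_m$, the definition of $\rho_m$ gives $D(c\epsilon/2)\lesssim m\tau^2/\epsilon^2$. Also $\epsilon\ge m^{-1/2}$ and $dm\le2n$. Hence

$$\log\mathcal N(\epsilon,K\circ\mathcal Q)\lesssim n\tau^2\epsilon^{-2}\log(2m).$$

Dudley's bound, truncated at $\alpha$, gives $\mathcal W(K\circ\mathcal Q)\lesssim\tau\log^{3/2}(2m)$. Now apply (3). □

To remove the logarithm for monotone kernels, we compare them with a function of unbounded variation. Put $\zeta(t)=\exp(\mathrm i\log t)$ for $t>0$, where $\mathrm i=\sqrt{-1}$, and $\zeta(0)=0$.

*Lemma 2:* $\mathcal W(\zeta\circ\mathcal Q)\lesssim\sqrt{d/n}$.

*Proof:* The projection with $r=1$ satisfies $\mathbf E\zeta(Q'(x))=z\,\zeta(Q(x))$, where

$$z=\mathbf E\zeta(\chi_1^2)=2^{\mathrm i}\,\Gamma(\tfrac12+\mathrm i)/\sqrt\pi\ne0.$$

The width is unchanged by taking closed convex hulls or multiplying by a complex number of modulus one. It therefore suffices to treat $\zeta\circ\mathcal Q_1$.

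Take $M$ vectors of this class at mutual distances at least $\epsilon$, where $\epsilon\le1$. Each pair differs by more than $\epsilon/2$ on a fraction at least $\epsilon^2/8$ of the indices. Sample $n'=\lceil C'\epsilon^{-2}(d+\log M)\rceil$ indices with replacement. With positive probability, each pair still differs by more than $\epsilon/2$ at some sampled index.

Apply Theorem 4 to the values of affine functions at these $n'$ points. Its error is at most $\epsilon/32$ if $C'$ is large. Round each $\beta_b$ modulo $\pi$ to accuracy $\epsilon/32$. Two of our vectors with the same template and the same rounded values would differ by at most $\epsilon/4$ at every sampled index. Hence

$$M\le(en'/d)^{Cd}(C/\epsilon)^{Cd}.$$

Thus $p=d^{-1}\log M$ satisfies $p\le C\log(C(1+p)/\epsilon)$, which implies $p\lesssim\log(2/\epsilon)$. Dudley's bound finishes the proof. □

*Lemma 3:* If $K$ is monotone, then for every $r\ge1$,

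$$\mathcal W(K\circ\mathcal Q)\lesssim h_r\big(1+\sqrt{dr/n}\big),\qquad \mathcal W(K\circ\mathcal Q_r)\lesssim h_r\sqrt{dr/n}.$$

*Proof:* We may take $K$ nondecreasing. Write $h=h_r$. Let $\kappa_1$ be the piecewise linear interpolant of $\kappa$ on a grid of mesh $r^{-1/2}$, and put $K_1(e^s)=\kappa_1(s)$ and $K_1(0)=K(0)$. Then $K_1$ is nondecreasing, $|K-K_1|\le h$, and $\kappa_1$ has Lipschitz constant at most $h\sqrt r$.

Let $\bar K(t)=\mathbf EK_1(t\chi_1^2)$. We claim that for $0\le t<t'$,

$$K_1(t')-K_1(t)\lesssim h\sqrt r\,|\zeta(t')-\zeta(t)|+\bar K(t')-\bar K(t).\tag{6}$$

If $t'\le4t$, the first term on the right suffices by the Lipschitz bound. If $t'>4t$, restrict the expectation to the events $\chi_1^2\in[1,2]$ and $\chi_1^2\in[1/2,1)$. This gives

$$\bar K(t')-\bar K(t)\gtrsim[K_1(t')-K_1(2t)]+[K_1(t'/2)-K_1(t)]\ge K_1(t')-K_1(t).$$

The class $\bar K\circ\mathcal Q$ lies in the closed convex hull of $K_1\circ\mathcal Q_1$. By (4) and Dudley's bound, its width is $O(\sqrt{d/n})$. Compare the Gaussian process of $K_1\circ\mathcal Q$ with a sum of independent processes for $\zeta\circ\mathcal Q$ and $\bar K\circ\mathcal Q$. Since $h\sqrt r\ge1$, the Sudakov–Fernique inequality, (6), and Lemma 2 give

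$$\mathcal W(K_1\circ\mathcal Q)\lesssim h\sqrt{dr/n}.\tag{7}$$

This proves the first assertion.

For the second, put $K_2=K-K_1$. By (7) and Sudakov's bound, $K_1\circ\mathcal Q$ has an $h$-net of size $e^{Cdr}$. Let $v$ be a net point within distance $h$ of $K_1\circ Q$. For $0<\epsilon\le1$, let $[\,\cdot\,]$ denote clipping to $[-2h/\epsilon,2h/\epsilon]$. The identity

$$K_2(Q(x_i))=[K(Q(x_i))-v_i]-[K_1(Q(x_i))-v_i]$$

holds whenever $|K_1(Q(x_i))-v_i|\le h/\epsilon$. It therefore fails on a fraction at most $\epsilon^2$ of the indices. Both sides are always bounded by $h$, so they differ by at most $2\epsilon h$ in norm. Applying (4) to the two clipped classes for each $v$ gives

$$\log\mathcal N(4\epsilon h,K_2\circ\mathcal Q_r)\lesssim dr\log(2/\epsilon).$$

As $|K_2|\le h$, Dudley's bound yields $\mathcal W(K_2\circ\mathcal Q_r)\lesssim h\sqrt{dr/n}$. Add (7). □

*Proof of Theorem 2, upper bound:* The case $n\le d$ is trivial because $h_1\ge1$. For $d<n\le d^2$, use (3) and the first bound of Lemma 3 with $r=\lceil n/d\rceil$. For $n>d^2$, use the second bound with $r=d$. □

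*Proof of Theorem 3, upper bound:* Constants here may depend on $a$. We follow the oracle argument of [1]. Put $H(f)=\|f-f^*\|^2_{L^2(\mu)}$, and let $H_n(f)$ be the empirical squared loss of $f$ minus that of $f^*$. We claim that with probability at least $1-2/n$,

$$H(f)\le2H_n(f)+2\Delta_{k,r}\quad\text{for all }k\le n,\ r\le d,\ f\in\mathcal F_{k,r}.\tag{8}$$

For the first expression in the penalty, apply Lemma 3, Lemma 5(d), and the bounded differences inequality to $\bigcup_k\mathcal F_{k,r}$. Outside an event of probability $1/(nd)$,

$$\sup(H-H_n)\lesssim h_r\sqrt{dr/n}+\sqrt{\log(nd)/n}\lesssim h_r\sqrt{dr/n}.$$

This suffices because $H\ge0$. For the second expression, cover the nodes by (4) and the weights in $l_1$. This gives $\log\mathcal N(\epsilon,\mathcal F_{k,r})\lesssim kdr\log(2/\epsilon)$, so Lemma 5(f) bounds the failure probability by $n^{-3}$ for each pair $(k,r)$. A union bound proves (8).

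By (8) and the definition of $f_n$, every fixed $f\in\mathcal F_{k,r}$ with $k\le n$ satisfies

$$\mathbf EH(f_n)\le2H(f)+2\Delta_{k,r}+C/n.$$

Now let $f^*$ lie in the closure of $\mathcal F_k$. It is within distance $C/\sqrt n$ of a network with $\min\{k,n\}$ nodes. For $k>n$ this is Maurey's argument of sampling $n$ nodes according to their weights. If $r<d$, then (5), integrated against $\mu$, lets us replace each node by one of rank at most $r$ with the same center, at distance $O(h_r)$. Therefore

$$\mathbf EH(f_n)\lesssim\min_{r\le d}\big(h_r^2\mathbf 1_{\{r<d\}}+p_r\big),\qquad p_r=\min\Big\{h_r\sqrt{\frac{dr}n},\frac{kdr\log n}n\Big\}.$$

If $p_r\le h_r^2$ for all $r$, take $r=d$. Otherwise take the least $r$ with $p_r>h_r^2$. It exceeds one because $n\ge d$ and $h_1\ge1$. Then $p_r\le2p_{r-1}=2\min\{p_{r-1},h_{r-1}^2\}$. In both cases the bound is $O(\psi(k\log n))$. □

### B. Lower Bounds

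Put $p=\lceil d/2\rceil$. An *$(N,\gamma)$-design* consists of points $z_1,\dots,z_N\in R^p$ and numbers $t_+,t_-\ge0$ with two properties. First, $K(t_+)-K(t_-)=2\gamma$. Second, for every $\sigma\in\{\pm1\}^N$ there is a nonnegative definite $A_\sigma$ with $z_j^tA_\sigma z_j=t_{\sigma_j}$ for all $j$.

*Lemma 4:* Every kernel has a design with $N=p$ and $\gamma\ge1/4$. For each $1\le r\le d$, it also has one with $N\gtrsim dr$ and $\gamma\gtrsim\omega(r^{-1/2})$.

*Proof:* For the first design use the unit vectors and diagonal matrices. This also proves the second assertion if $p=1$. Otherwise put $q=\min\{r,\lfloor p/2\rfloor\}\ge r/6$.

More than half of all $q\times q$ sign matrices $S$ have operator norm at most $C_0\sqrt q$, for an absolute constant $C_0$ [17]. By the Sauer–Shelah lemma, there are at least $q^2/2$ positions on which these matrices take all sign patterns. Choose $t_\pm>0$ with

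$$|\log(t_+/t_-)|\le\frac1{C_0\sqrt q},\qquad K(t_+)-K(t_-)\ge\frac12\,\omega\Big(\frac1{C_0\sqrt q}\Big)\gtrsim\omega(r^{-1/2}).$$

For each of the matrices $S$ above,

$$A=\frac{t_++t_-}2\,\mathrm{Id}+\frac{t_+-t_-}2\begin{pmatrix}0&S\\S^t&0\end{pmatrix}$$

is nonnegative definite. At $z=(e_i+e_{q+j})/\sqrt2$, where the $e_i$ are unit vectors, its quadratic form equals $t_{S_{ij}}$. Take these points for the shattered positions $(i,j)$, and repeat the construction on $\lfloor p/2q\rfloor$ disjoint sets of coordinates. This gives $N\ge pq/8$. □

*Proof of Theorems 1 and 2, lower bounds:* Suppose that on $N$ points the class $\mathcal F_k$ realizes every vector $(a_j+\gamma\sigma_j)_j$, with all values in $[0,1]$. Let $X$ be uniform on these points. At the $j$th point let $Y=a_j\pm\gamma\sigma_j$ with probabilities $(1\pm\theta)/2$.

The best prediction there is $a_j+\gamma\sigma_j$. A prediction equal to $a_j$, or on its other side, has excess conditional loss at least $\theta\gamma$. For $\theta\le1/2$, changing one sign changes the law of the sample by $O(n\theta^2/N)$ in Kullback–Leibler divergence. Assouad's lemma with $\theta=c\min\{1,\sqrt{N/n}\}$ gives

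$$M_1(n,d,k)\gtrsim\gamma\min\{1,\sqrt{N/n}\}.\tag{9}$$

Both designs of Lemma 4 use a single node. Together they show that, for every kernel, every $k$, and every $r\le d$,

$$M_1(n,d,k)\gtrsim h_r\min\{1,\sqrt{dr/n}\}.$$

This proves the lower bound of Theorem 2 and accounts for $h_m$ in Theorem 1.

Next let $s_1,\dots,s_N$ be $\gamma$-shattered by the translates of $\kappa$. At the point $e^{s_l/2}e_j$, the node with center zero and matrix $\mathrm{diag}(e^{u_1},\dots,e^{u_d})$ takes the value $\kappa(s_l+u_j)$. Hence single nodes $\gamma$-shatter $dN$ points. Their convex hull contains the cube of half-side $\gamma$ around the levels, because no linear functional can separate a point of that cube from it. Now (9) gives $M_1(n,d,\infty)\gtrsim\rho_m$. □

*Proof of Corollary 1:* If either condition fails, then $\inf_m(\rho_m+h_m)>0$, and Theorem 1 applies. If both hold, fix $0<\epsilon\le1$ and choose $r$ with $h_r\le\epsilon$. For $n=md$ with $m\ge\max\{r,2\}$, Lemma 1, Dudley's bound, and (3) give

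$$M_1(n,d,\infty)\lesssim\epsilon+C(K,\epsilon)\sqrt{\log(2m)/m}.$$

Choose $m$ large, independently of $d$. □

*Proof of Theorem 3, lower bound:* Constants here may depend on $a$. Let $\varphi_1,\dots,\varphi_{N'}$ be orthonormal in $L^2(\mu)$. Suppose that all functions $\alpha\sum_j\sigma_j\varphi_j$ lie in the closure of $\mathcal F_k$ and are bounded by $1/2$. Scale them down, if necessary, so that the coefficient is at most $c/\sqrt n$, and use them as regression functions for $Y\in\{\pm1\}$. Assouad's lemma and Bessel's inequality give

$$M_2(n,d,k)\gtrsim N'\min\{\alpha^2,1/n\}.\tag{10}$$

Take an $(N,\gamma)$-design. One node and the constant term produce every vector $(\gamma\sigma_j/2)_j$, so

$$M_2(n,d,k)\gtrsim\min\{\gamma^2,N/n\}.\tag{11}$$

To use more nodes, put $s=\lceil2a\rceil$ and assume for now that $d\ge16s^2$. Let $\ell\le n$ be a power of two with $2(s+1)\ell\le k$. Since $(d/4s)^s\ge n$, a binary string $\xi$ of length $\log_2\ell$ can be cut into $s$ pieces, each with at most $d/2s$ possible values. Encode each piece by a unit vector and concatenate, obtaining $E(\xi)\in\{0,1\}^{d-p}$.

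Each of the $\ell$ Walsh characters has the form $\chi(\xi)=(-1)^{\langle v,E(\xi)\rangle}$ for a binary vector $v$, and the exponent lies in $\{0,\dots,s\}$. The coordinates of $E(\xi)$ sum to $s$, so $\lambda_l=\langle v,E(\xi)\rangle-l$ is a linear form in $E(\xi)$. Since $K$ has a limit at infinity, at the point $(z_j,E(\xi))\in R^d$ we have

$$\lim_{R\to\infty}\sum_{l=0}^s(-1)^l\Big[K(z_j^tA_\sigma z_j+R\lambda_l^2)-K(z_j^tA_{-\sigma}z_j+R\lambda_l^2)\Big]=2\gamma\sigma_j\chi(\xi).$$

Choose a separate $\sigma$ for each character, and let $\mu$ be uniform on these $N\ell$ points. The closure of $\mathcal F_k$ then contains every function

$$(z_j,E(\xi))\mapsto\frac{\gamma}{(s+1)\ell}\sum_\chi\sigma_{j,\chi}\,\chi(\xi).$$

Applying (10) with $N'=N\ell$ and $\alpha^2=\gamma^2/((s+1)^2\ell^2N)$ gives

$$M_2(n,d,k)\gtrsim\min\{\gamma^2/\ell,\ N\ell/n\}.$$

Choose $\ell$ of the order of $\min\{k,\gamma\sqrt{n/N}\}$. If this number is bounded by a constant, as it is when $d<16s^2$, use (11) instead. In all cases,

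$$M_2(n,d,k)\gtrsim\min\{\gamma^2,\ \gamma\sqrt{N/n},\ kN/n\}.$$

Finally, apply Lemma 4. Since $0<\omega(1)\le2\sqrt r\,\omega(r^{-1/2})$, we have $\omega(r^{-1/2})\ge c(K)h_r$. □

## V. Examples of RBF Networks

### A. Monotone Kernels

Suppose that $K$ is monotone and $\omega(\delta)$ has order $\delta^\alpha$ for $\delta\le1$. The Gaussian kernel $e^{-t}$ has $\alpha=1$. The kernel $(1-t)_+^\alpha$ has exponent $\alpha$ for $0<\alpha\le1$, and the window $\mathbf 1_{\{t\le1\}}$ has $\alpha=0$. Theorems 2 and 3 give the following orders. The constants may depend on $K$, and in the last two rows we assume $n\le d^a$ and allow dependence on $a$.

| Risk | Sample size | Order |
|---|---|---|
| $M_1(n,d,k)$, any $k$ | $d\le n\le d^2$ | $(d/n)^{\alpha/2}$ |
| $M_1(n,d,k)$, any $k$ | $n\ge d^2$ | $d^{1-\alpha/2}/\sqrt n$ |
| $M_2(n,d,k)$, any $k$ | $d\le n\le d^{2+\alpha}$ | $(d/n)^{\alpha/(1+\alpha)}$ |
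| $M_2(n,d,\infty)$ | $n\ge d^{2+\alpha}$ | $d^{1-\alpha/2}/\sqrt n$ |

For the third row, take $r$ of order $(n/d)^{1/(1+\alpha)}$. The three terms in $\psi(1)$ then have the same order, which is also the order of $\psi(\infty)$. In this range a single node is as hard to learn as an arbitrarily large network.

### B. Other Kernels

If $K$ has bounded variation, then $\kappa$ is a difference of two bounded monotone functions. Its translates have width $O(N^{-1/2})$ on any $N$ points, so $D(\gamma)$ is finite. Also, $\kappa$ has limits at $\pm\infty$, so it is uniformly continuous as soon as it is continuous. Among the kernels of [1], therefore, $O(d)$ samples suffice for absolute loss at every accuracy if and only if $K$ is continuous on $(0,\infty)$. One jump, however small, makes the sample size quadratic at a sufficiently fine fixed accuracy.

Bounded variation is not needed for a linear sample size. If $\kappa$ is continuous and periodic, its translates form a compact set in the supremum norm, so both conditions of Corollary 1 hold.

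## VI. Conclusion

For absolute loss we have characterized the bounded kernels for which RBF networks with free matrices can be learned from $O(d)$ samples, and shown that all others require more than $d^2$ at some accuracy. For monotone kernels the modulus of continuity determines the minimax rate. The lower bounds concern worst-case input distributions, and we have not addressed the cost of computing the estimates. It remains open whether the logarithmic factors in Theorems 1 and 3 can be removed.

## Appendix A

*Lemma 5:* The following known facts are used above.

(a) (Warren [14], Pollack and Roy [15].) Any $N$ polynomials of degree at most two in $p$ real variables take at most $(C(1+N/p))^p$ sign vectors in $\{-,0,+\}^N$.

(b) (Mendelson and Vershynin [16].) If $\mathcal S\subset[-1,1]^n$ can $c\epsilon$-shatter at most $N$ coordinates, where $0<\epsilon\le1$, then $\log\mathcal N(\epsilon,\mathcal S)\le CN\log(2/\epsilon)$.

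(c) (Sudakov, Dudley, and Fernique; see [17], [18].) For bounded $\mathcal S$, $\epsilon>0$, and $\alpha\ge0$,

$$\epsilon\sqrt{\frac{\log\mathcal N(\epsilon,\mathcal S)}n}\lesssim\mathcal W(\mathcal S)\lesssim\alpha+\int_\alpha^\infty\sqrt{\frac{\log\mathcal N(t,\mathcal S)}n}\,dt.$$

If the increments of one centered Gaussian process have variances no larger than those of another, its expected supremum is no larger.

(d) (Symmetrization and contraction; see [4], [18].) Let $\mathcal F$ lie in the absolutely convex hull of the constant one and a class $\mathcal G$ of $[0,1]$-valued functions. For absolute or squared loss with $|Y|\le1$, the expected supremum over $\mathcal F$ of the absolute difference between true and empirical risk is at most $C(\sup_{x_1,\dots,x_n}\mathcal W(\mathcal G)+n^{-1/2})$.

(e) (Assouad; see [19].) Suppose that laws indexed by $\sigma\in\{\pm1\}^N$ have Kullback–Leibler divergence at most $1/2$ whenever their indices differ in one coordinate. Then every estimate of $\sigma$ makes at least $N/4$ errors in expectation for some $\sigma$.

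(f) (Lee *et al.* [20]; see [21, Th. 11.4].) If $|Y|\le1$ and the members of $\mathcal F$ are bounded by one, then for $\Delta>0$, with $H$ and $H_n$ as in (8),

$$\mathbf P\{\exists f\in\mathcal F:H(f)>2H_n(f)+2\Delta\}\le C\sup_{x_1,\dots,x_n}\mathcal N(c\Delta,\mathcal F)\,e^{-cn\Delta}.$$

## Appendix B

*Lemma 6:* Let $U$ be a matrix with $d$ orthonormal columns, let $P=UU^t$, and let $E=\mathrm{diag}(e^{v_i})$. Then

$$\log\det(U^tEU)-\sum_iP_{ii}v_i\ \ge\ \frac12\sum_{i,j}P_{ij}^2|v_i-v_j|-d.$$

*Proof:* Put $R=(E+t\,\mathrm{Id})^{-1}$. The formula $\log x=\int_0^\infty[(1+t)^{-1}-(x+t)^{-1}]\,dt$ shows that the left side equals

$$\int_0^\infty\mathrm{tr}\big[U^tRU-(U^tR^{-1}U)^{-1}\big]\,dt.$$

Write $R$ in blocks corresponding to the range and the kernel of $P$. By the Schur complement formula, the matrix in brackets is $R_{12}R_{22}^{-1}R_{21}$. Since $R_{22}\preceq t^{-1}\mathrm{Id}$, its trace is at least

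$$t\,\mathrm{tr}\big(PR(\mathrm{Id}-P)R\big)=\frac t2\sum_{i,j}P_{ij}^2\Big(\frac1{e^{v_i}+t}-\frac1{e^{v_j}+t}\Big)^2.$$

For distinct $a,b>0$,

$$\int_0^\infty t\Big(\frac1{a+t}-\frac1{b+t}\Big)^2dt=\frac{a+b}{b-a}\log\frac ba-2\ge\Big|\log\frac ba\Big|-2,$$

and the resulting inequality is trivial for $a=b$. Finally, $\sum_{i,j}P_{ij}^2=d$. □

*Proof of Theorem 4:* If $n<2d$, use all possible zero sets and singleton blocks. So assume $n\ge2d$.

We associate with each $y\in V$ a finite record that determines its template. Call an entry of the record *cheap* if, given $V$ and the earlier entries, it has at most $(en/d)^{Cd}$ possible values. A set of $O(d)$ indices is cheap. By Lemma 5(a), so is the sign vector of $d(en/d)^C$ known linear forms in $O(d)$ variables.

The record is written in rounds. A round begins by recording the zero set of $y$, and we stop if $y=0$. Otherwise we replace $V$ by its subspace vanishing on that set and delete those coordinates. Within the round, $d$ denotes the exact dimension of the new $V$, while $n$ keeps its original value. Put

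$$\delta=d/n\le1/2,\qquad\eta=\delta^4/2.$$

With a bounded number of cheap entries, the round will produce:

- a recorded set $I$ and a recorded template on $I$, with at most $12d$ blocks, which $y$ fits with error $\delta$;
- a recorded subspace $V'$ of dimension at most $3d/4$, containing a vector $y'$ with $|y_i'/y_i-1|\le\delta$ for all $i\notin I$.

The next round is applied to $V'$ and $y'$.

This suffices to prove the theorem. A nonzero coordinate stays nonzero until it first belongs to a set $I$, and we give it the block and offset of that round. In terms of the original $d$, round $l=0,1,\dots$ has dimension at most $d_l=(3/4)^ld$. The errors therefore add up to $O(\sum_ld_l/n)=O(d/n)$, and the numbers of blocks add up to $O(d)$. The logarithm of the number of records is $O(\sum_ld_l\log(en/d_l))=O(d\log(en/d))$.

*Step 1: Lowering the dimension.* Fix $a_i\in R^d$ such that $V=\{(\langle a_i,w\rangle)_i:w\in R^d\}$. Put

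$$z_i=\Big(\sum_j\frac{a_ja_j^t}{y_j^2}\Big)^{-1/2}\frac{a_i}{y_i},\qquad\text{so that}\quad\sum_iz_iz_i^t=\mathrm{Id}.$$

The map $w\mapsto(\langle z_i,w\rangle)_i$ is an isometry of $R^d$ onto $V_y=\{f:(f_iy_i)_i\in V\}$. Let $L=\{i:|z_i|^2\le\eta\}$. The quadratic form $\sum_{i\in L}f_i^2$ on $V_y$ has trace at most $\eta n$. Hence there is a subspace $W\subset V_y$ of dimension $\lceil d/2\rceil$ on which this form is at most $(2\eta n/d)|f|^2$.

Let $f$ be a vertex of the polytope $\{f\in W:\max_i|f_i|\le1\}$. It has $|f_i|=1$ at $\lceil d/2\rceil$ coordinates that are linearly independent on $W$, and hence on $V_y$. Replacing $f$ by $-f$ if necessary, we may assume that $f_i=-1$ at $\lceil d/4\rceil$ of them. Record these coordinates, and let $V'\subset V$ be the subspace vanishing on them. Then $\dim V'\le3d/4$, and $y_i'=y_i(1+f_i)$ defines a vector of $V'$.

Record $I=\{i:|f_i|>\delta\}$. This is cheap, because $I$ is determined by the signs of the forms $y_i'-y_i\pm\delta y_i$ on $V\times V$. Since $|f|^2\le n$,

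$$|I\cap L|\le\frac{2\eta n^2}{d\delta^2}=d.$$

It remains to construct the template on $I$.

*Step 2: Covering most of $I$ by bases of large volume.* For a real vector $u$ and a set $B$ of $d$ indices, define

$$\Psi(u)=\log\det\sum_ie^{u_i}a_ia_i^t,\qquad\pi_u(B)=\det(a_i:i\in B)^2\exp\Big(\sum_{i\in B}u_i-\Psi(u)\Big).$$

By the Cauchy–Binet formula, $\sum_B\pi_u(B)=1$. At $u(y)=(-2\log|y_i|)_i$ we have $\pi_{u(y)}(B)=\det(z_i:i\in B)^2$. Choose and record a set $B_0$ with $\pi_{u(y)}(B_0)\ge(\delta/e)^d$.

Put $g=\lceil\eta d/2\rceil$. Every set $I'$ of at least $d$ indices outside $L$ contains $g$ indices whose vectors $z_i$ have Gram determinant at least $(\eta/2)^g$. To see this, choose them one at a time. After $j<\eta d/2$ choices, the squared distances of the $z_i$, $i\in I'$, from the span of the chosen vectors add up to at least $\eta|I'|-j\ge\eta|I'|/2$. So one of these squared distances is at least $\eta/2$.

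Remove such groups $G_1,G_2,\dots$ from $I\setminus(L\cup B_0)$ until fewer than $d$ indices remain. Their union $I^*$ satisfies $|I\setminus I^*|\le3d$, so recording it is cheap. The number of groups is at most

$$t=\lceil2/(\eta\delta)\rceil.$$

We complete each group to a basis using indices from $B_0$. The matrix $S=\sum_{i\in B_0}z_iz_i^t$ satisfies $0\prec S\preceq\mathrm{Id}$. By interlacing, its compression to the orthogonal complement of $\{z_i:i\in G_l\}$ has determinant at least $\det S=\pi_{u(y)}(B_0)$. The Cauchy–Binet expansion of that determinant has at most $2^d$ terms. The largest term gives a set $B_l$ of size $d$, with $G_l\subset B_l\subset G_l\cup B_0$, such that

$$\pi_{u(y)}(B_l)\ge(\eta/2)^d\,2^{-d}(\delta/e)^d=e^{-\Lambda},\qquad\Lambda=d\log\frac{4e}{\eta\delta}.$$

Add copies of $B_0$ to obtain exactly $t$ sets $B_1,\dots,B_t$. Let $\nu_i$ be the number of them that contain $i$. We record only $\nu$, not the individual sets. This is cheap: $\nu$ equals one on $I^*$, takes values in $\{0,\dots,t\}$ on $B_0$, and vanishes elsewhere.

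The function $F(u)=\Psi(u)-\langle\nu,u\rangle/t$ is determined by the record. It differs by a constant from $-t^{-1}\sum_l\log\pi_u(B_l)$, which is nonnegative everywhere and at most $\Lambda$ at $u(y)$. Thus $F$ is bounded below, and

$$u(y)\in\mathcal U=\{u:F(u)\le\inf F+\Lambda\}.$$

*Step 3: Differences within $\mathcal U$.* Let $P(u)$ be the orthogonal projection onto $\mathrm{diag}(e^{u_i/2})V$. The gradient of $\Psi$ at $u$ is the diagonal of $P(u)$. Moreover, $\Psi(u+v)-\Psi(u)$ is the log-determinant in Lemma 6 for this projection.

For $\lambda>0$, let $u_\lambda$ minimize $F(u)+\lambda|u|^2/2$. Then $\nabla F(u_\lambda)=-\lambda u_\lambda$. This tends to zero as $\lambda\to0$, because $\lambda|u_\lambda|^2\le2(F(0)-\inf F)$. Along a subsequence, $P(u_\lambda)$ therefore converges to an orthogonal projection $P$ with $P_{ii}=\nu_i/t$.

For $u\in\mathcal U$ and $v=u-u_\lambda$, Lemma 6 gives

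$$\frac12\sum_{i,j}P(u_\lambda)_{ij}^2|v_i-v_j|-d\le F(u)-F(u_\lambda)+\lambda\langle u_\lambda,u-u_\lambda\rangle\le\Lambda+\frac{\lambda|u|^2}4.$$

Fix $u^0\in\mathcal U$. Apply this bound to $u$ and to $u^0$, use the triangle inequality, and pass to the limit. We obtain

$$\sum_{i,j}P_{ij}^2|v_i-v_j|\le4(\Lambda+d)\qquad\text{for all }v\in\mathcal U-u^0.\tag{12}$$

Both $P$ and $u^0$ are chosen as functions of the record alone.

*Step 4: Choosing the blocks.* For $i\in I^*$ put $q_{ij}=tP_{ij}^2$, so that $\sum_jq_{ij}=1$. Since $P_{ij}^2\le P_{ii}P_{jj}$, we have $q_{ij}\le1/t$ for $j\in I^*$ and $q_{ij}=0$ for $j\notin I^*\cup B_0$.

Define a random map $b:I^*\to I^*\cup B_0$ as follows. Put $\xi_j=1$ for $j\in B_0$. For $j\in I^*$, independently, put $\xi_j=1/\delta$ with probability $\delta$ and $\xi_j=0$ otherwise. The sum $S_i=\sum_j\xi_jq_{ij}$ has mean one and variance at most $1/(t\delta)\le\eta/2$. Hence $\mathbf P\{S_i<1/2\}\le2\eta$. If $S_i\ge1/2$, let $b(i)=j$ with conditional probability $\xi_jq_{ij}/S_i$. Otherwise let $b(i)$ be a fixed element of $B_0$. Then

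$$\mathbf P\{S_i\ge1/2,\ b(i)=j\}\le2q_{ij}.$$

Put $R=16t(\Lambda+d)/d$, so that $R\le(e/\delta)^C$. For a fixed $v\in\mathcal U-u^0$, call $i\in I^*$ *bad* if $|v_i-v_{b(i)}|>R$. By (12), the expected number of bad indices is at most

$$2\eta n+8t(\Lambda+d)/R\le d.$$

The expected number of $j\in I^*$ with $\xi_j\ne0$ is also at most $d$. So with probability at least $1/2$, the map $b$ takes at most $5d$ values and has at most $4d$ bad indices.

This event depends on $v$ only through the set of pairs $(i,j)$ with $|v_i-v_j|>R$, and there are at most $2^{n^2}$ such sets. By a union bound, some list of $n^2+1$ maps contains a suitable map for every $v\in\mathcal U-u^0$. Fix such a list as a function of the record. Record the position of a map suitable for $v=u(y)-u^0$, and record its bad indices. Both entries are cheap, since $n\le(n/d)^d$.

*Step 5: Choosing the offsets.* If $i\in I^*$ is not bad, then $\log|y_i/y_{b(i)}|$ lies in the known interval of length $R$ centered at $(u^0_{b(i)}-u^0_i)/2$. Round it down to a multiple $o_i$ of $\delta$. These offsets are determined by the signs of the forms $y_i\pm e^\theta y_{b(i)}$, where $\theta$ runs over the relevant multiples of $\delta$. There are at most $2n(R/\delta+2)$ such forms, so recording the offsets is cheap.

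Group these indices by the value of $b$, and take $\beta_j=\log|y_j|$ for the block with $b(i)=j$. Each of the at most $7d$ other indices of $I$ becomes a singleton block with offset zero. This template has at most $12d$ blocks, and $y$ fits it on $I$ with error $\delta$. □
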